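# A Short Proof of Unbiasedness and the Central Limit Theorem for Zero Variance MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mira, Solgi and Imparato gave conditions under which the zero variance Markov chain Monte Carlo estimator is asymptotically unbiased and satisfies a central limit theorem. A shorter proof is given here. The moment conditions of the central limit theorem are shown to remove all boundary terms at infinity, so that a single one-dimensional argument covers bounded and unbounded supports. The probit, logit and GARCH examples then reduce to elementary inequalities. For the GARCH model the argument also reveals a boundary bias, which is computed and removed.

## 1 General idea

Let $\pi$ be a probability density on an open set $\Omega\subseteq\mathbb R^d$. Given a Markov chain $(X_n)$ with invariant density $\pi$, the mean $\mu_f=\mathbb E_\pi f$ is estimated by $\hat\mu_f=N^{-1}\sum_{n=1}^N f(X_n)$. The zero variance (ZV) method of Assaraf and Caffarel [1] replaces $f$ by $\tilde f=f+g$, where the control variate $g$ is built from $\nabla\log\pi$ and a polynomial $P$.

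The main result of Mira, Solgi and Imparato [13] has two parts. The ZV estimator is asymptotically unbiased, meaning $\mu_{\tilde f}=\mu_f$ (their Propositions 1 and 2), and it obeys a central limit theorem, or CLT (their Corollary 1). The first part requires an estimate of a flux at infinity and the second requires moments. Both are checked for three Bayesian models, mostly in spherical coordinates.

The idea of the present proof is that the moments make the flux estimate unnecessary. Along a line parallel to an axis, a nonzero boundary term at infinity would force $\log\pi$ to have a finite limit, which is impossible for an integrable function.

Several simplifications are already known. Oates, Girolami and Chopin [14] obtain unbiasedness from one application of the divergence theorem, and pointwise tail conditions that control the flux appear in [15, Appendix B] and [18, Lemma 1]. The shortest arguments on $\mathbb R^d$ assume instead that $\pi\nabla P$ is integrable. They use a divergence theorem for integrable fields ([4]; [11, Theorem 3.2]), translation invariance [10], or Fubini's theorem [12]. That assumption does not follow from the hypotheses of [13] (see Example 1), and a boundary needs a further argument, such as [11, Theorem 3.3] for convex sets.

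The closest work in method is integration by parts one coordinate at a time, as in [19, 6, 12]. On the whole space, identities that require only the two integrands to be integrable belong to the theory of differentiable measures [3], and no novelty is claimed for such an identity. The contribution here is a short proof that handles every open support at once, together with a direct verification for the three models. Two secondary claims of [13] turn out to be false as stated. They are corrected in Sections 3.2 and 4.2.

## 2 Control variates

Throughout, $\pi\ge0$ is continuously differentiable on $\Omega$ and $f\in L^1(\pi)$. Put $z=-\frac12\nabla\log\pi$ where $\pi>0$, and $z=0$ elsewhere. Since $\nabla\pi$ vanishes at the zeros of $\pi$, the identity $\pi z=-\frac12\nabla\pi$ holds on all of $\Omega$.

The operator $H=-\frac12\Delta+\Delta\sqrt\pi/(2\sqrt\pi)$ and the trial function $\psi=P\sqrt\pi$ used in [13] give the control variate $H\psi/\sqrt\pi$. By the product rule it equals
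$$g=-\tfrac12\Delta P+\nabla P\cdot z .$$
This formula needs only one derivative of $\pi$ and is taken as the definition. Equivalently,
$$\pi g=-\tfrac12\sum_{j=1}^d\partial_ju_j,\qquad u_j=\pi\,\partial_jP. \tag{1}$$

## 3 Unbiasedness and central limit theorem

Consider a moment condition and a boundary condition, each required for $j=1,\dots,d$.

- **(M)** The functions $\partial_j^2P$ and $z_j\,\partial_jP$ belong to $L^1(\pi)$.
- **(B)** $u_j(x)\to0$ whenever $x\in\Omega$ tends to a point of $\partial\Omega$.

Condition (B) says nothing about infinity, and it is empty when $\Omega=\mathbb R^d$.

**Theorem 1.** *The equality $\mu_{\tilde f}=\mu_f$ holds in each of the following cases.*

*(a) Conditions (M) and (B) hold.*

*(b) The set $\Omega$ is bounded, $\nabla\pi$ is Lebesgue integrable, and (B) holds.*

*(c) The function $g$ is in $L^1(\pi)$, and $\int_{\partial B_r}\pi\nabla P\cdot\mathbf n\,d\sigma\to0$ for a sequence of bounded sets $B_r\nearrow\Omega$ on which the divergence theorem applies to $\pi\nabla P$.*

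Case (b) contains Proposition 1 of [13], where the boundary is regular and $\pi$ is twice continuously differentiable up to it. Case (c) is their Proposition 2, with its implicit hypotheses written out. Case (a) implies (b) and makes it unnecessary to check (c) in the examples.

The proof, in Appendix C, also gives the exact bias. A line parallel to the $j$th axis is indexed by the remaining coordinates $x_{-j}$, and meets $\Omega$ in countably many disjoint open intervals $(a,b)$. Under (M) alone,
$$\mu_{\tilde f}-\mu_f=\frac12\sum_{j=1}^d\int_{\mathbb R^{d-1}}\sum_{(a,b)}\big[u_j(a+)-u_j(b-)\big]\,dx_{-j}, \tag{2}$$
and on almost every line the infinite endpoints contribute zero. For $d=1$ this recovers the univariate condition of [13], that $\pi P'$ take equal values at the two ends of the support.

### 3.1 Central limit theorem

Let $K$ be the transition kernel, and let $d_n(x)\le2$ be the total variation norm of $K^n(x,\cdot)-\pi$. The terminology follows Tierney [20], as in [13]. The chain is assumed ergodic, so that $d_n(x)\to0$ for every $x$. It is *geometrically ergodic* if $d_n(x)\le M(x)\rho^n$ with $\rho<1$ and $M\in L^1(\pi)$, and *uniformly ergodic* if $M$ can be taken constant.

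**Theorem 2.** *Suppose that the chain is geometrically ergodic and $2<p<\infty$, or that it is uniformly ergodic and $p=2$.*

*(a) If $\tilde f\in L^p(\pi)$, there is $\sigma^2\in[0,\infty)$ such that, for every initial distribution,*
$$\hat\mu_{\tilde f}\to\mu_{\tilde f}\ \text{ a.s.},\qquad \sqrt N\,(\hat\mu_{\tilde f}-\mu_{\tilde f})\Rightarrow\mathcal N(0,\sigma^2).$$

*(b) Let $P$ have degree one or two, and let $f$ and $x_i^kz_j$ belong to $L^p(\pi)$ for all $i,j$ and $k\in\{0,\deg P-1\}$. Then $\tilde f\in L^p(\pi)$ and (M) holds. Hence (a) holds with $\mu_{\tilde f}=\mu_f$ under either (B) or the flux condition of Theorem 1(c). When $\Omega=\mathbb R^d$, no further condition is needed.*

Part (b) is Corollary 1 of [13], under its conditions C1 and C2. The proof is in Appendix D.

**Example 1.** Let $P(x)=x^2$, let $f$ be bounded, and sample independently from the Cauchy density. Both $z=x/(1+x^2)$ and $xz$ are bounded, so Theorem 2(b) applies. The criteria that require $\pi P'$ to be integrable do not apply.

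**Example 2.** Some condition at a finite boundary is necessary, as observed in [13]. For $\pi(x)=\lambda e^{-\lambda x}$ on $(0,\infty)$ and $P(x)=x$, formula (2) gives the bias $\lambda/2$.

### 3.2 Exponential family

Let $\pi\propto e^{\beta\cdot T}w$, with $\partial_j\log w\in L^2(\pi)$. Since $\partial_j\log\pi=\beta\cdot\partial_jT+\partial_j\log w$,
$$z_j\in L^2(\pi)\iff\beta\cdot\partial_jT\in L^2(\pi).$$
In particular, it suffices that every $\partial_jT_k$ be in $L^2(\pi)$. This is the direction of [13, Theorem 1] that yields a CLT. The converse stated there fails: on $(0,\infty)$, with $w=e^{-x}$, $T=\log x$ and $\beta=0$, the function $z$ is constant but $T'\notin L^2(\pi)$.

## 4 Examples

The target is now a posterior density and $f$ is a polynomial, for instance a coordinate. As in [13], geometric ergodicity of the sampler is a hypothesis of the CLT and is not verified.

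### 4.1 Probit and logit models

Let $F$ be the standard normal or logistic distribution function. For covariates $x_i$ and responses $y_i\in\{0,1\}$, put $v_i=(2y_i-1)x_i$. The likelihood is $\ell(\beta)=\prod_iF(v_i\cdot\beta)$, for $\beta\in\mathbb R^d$.

Let the prior $\pi_0$ be positive, bounded and $C^1$, with $\nabla\log\pi_0$ of at most polynomial growth. Flat, normal and Student priors all qualify.

**Proposition 1.** *Suppose that $\ell$ has a unique maximizer, or that $\ell$ is integrable. Then the posterior is proper. For every polynomial $P$, the ZV estimator is asymptotically unbiased and obeys the CLT.*

The proof is in Appendix A. The proofs in [13] treat linear $P$.

### 4.2 GARCH model

Fix $h_0\ge0$ and returns $r_0,\dots,r_T$. For $\omega\in\Omega=(0,\infty)^3$, let $h_t=\omega_1+\omega_2r_{t-1}^2+\omega_3h_{t-1}$. With the truncated normal priors of [13], the posterior is
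$$\pi(\omega)\propto\exp\Big(-\sum_{j=1}^3\frac{\omega_j^2}{2\sigma_j^2}\Big)\prod_{t=1}^Th_t^{-1/2}e^{-r_t^2/(2h_t)}.$$

**Proposition 2.** *Suppose $r_T\ne0$. For every polynomial $P$, the ZV estimator obeys the CLT centred at $\mu_{\tilde f}$, and*
$$\mu_{\tilde f}-\mu_f=\frac12\sum_{j=1}^3\int_{(0,\infty)^2}(\pi\,\partial_jP)\big|_{\omega_j=0+}\,d\omega_{-j}. \tag{3}$$
*The bias vanishes if $\omega_j$ divides $\partial_jP$ for each $j$. It is strictly positive for $P=\omega_2$ and for $P=\omega_3$.*

Thus the unbiasedness claimed in [13] for linear $P$ does not hold in this model. The computation there treats the spherical part of $\partial B_r$ and omits the three flat faces. The bias may still be numerically negligible when the posterior is concentrated far from those faces. Transforming the parameters to the whole real line, as in [16], is another way to remove the faces.

The condition $r_T\neq0$ holds with probability one under the model. Appendix B proves the proposition and shows that the required moments can fail without a condition on the data.

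## 5 Discussion

The proof of Theorem 1(a) uses Fubini's theorem, the fundamental theorem of calculus and one short lemma. It involves no surface measure, boundary regularity, cutoff function or tail estimate. Its integrability assumption is supplied by the hypotheses of the CLT, so each model needs one moment calculation and no estimate of a flux at infinity.

No simplification is claimed for Theorem 1(c). Its hypothesis is a surface integral, and the known one-line argument [14] shows that this hypothesis is equivalent to the conclusion. It is included for completeness, and neither the other cases nor the examples depend on it.

Theorem 2(a) is the classical Markov chain CLT [20, 9, 17], which [13] quotes. It is derived below from the martingale CLT, so that this step is visible too. The derivation follows Gordin and Lifšic [5] and uses a Hölder estimate of the kind introduced by Ibragimov [7], which treats the two ergodicity conditions together.

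## Appendix A: Probit and logit models

### Tail of the likelihood

No $u\neq0$ satisfies $v_i\cdot u\ge0$ for all $i$. Otherwise the positive function $\ell$ would be nondecreasing in the direction $u$, so it would have neither a unique maximizer nor a finite integral. By compactness of the unit sphere, there is $c>0$ with $\min_iv_i\cdot\beta\le-c|\beta|$ for all $\beta$.

Both links satisfy $F(-t)\le2e^{-t}$. For the normal link this is Markov's inequality applied to $e^Z$, with $Z$ standard normal. Keeping only the smallest factor of $\ell$ gives
$$\ell(\beta)\le2e^{-c|\beta|}.$$
As $\pi_0$ is bounded, the posterior is proper and has moments of all orders.

### Unbiasedness and central limit theorem

For the logistic link, $F'/F\le1$. For the normal link,
$$\frac{F(t)}{F'(t)}=\int_0^\infty e^{ts-s^2/2}\,ds\ge\frac1{e(1+|t|)},$$
because the exponent is at least $-1$ when $0\le s\le1/(1+|t|)$. Therefore
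$$z=-\frac12\nabla\log\pi_0-\frac12\sum_iv_i\,\frac{F'}{F}(v_i\cdot\beta)$$
grows at most polynomially. So (M) holds and $\tilde f\in L^p(\pi)$ for all finite $p$. Since $\Omega=\mathbb R^d$, Theorems 1(a) and 2(a) give Proposition 1. ∎

## Appendix B: GARCH model

### Central limit theorem

Let $S$ be the sum of $1/h_t$ over those $t\in\{1,\dots,T\}$ with $r_t\neq0$. If $1\le t<T$ and $r_t=0$, then $h_t\ge\omega_1$ gives
$$h_{t+1}=\omega_1+\omega_3h_t\le(1+\omega_3)h_t.$$
Iterating up to the next nonzero return, which exists because $r_T\ne0$, yields $1/h_t\le(1+\omega_3)^TS$ for all $1\le t\le T$.

Each $h_t$ is a polynomial in $\omega$, so each $z_j$ is a polynomial in $\omega$ and $1/h_1,\dots,1/h_T$. Hence, for any polynomial $Q$, there are positive constants with
$$|Q(\omega,z)|\,\pi(\omega)\le C(1+|\omega|)^m(1+S)^me^{-c|\omega|^2-cS}\le C'e^{-c|\omega|^2/2}.$$
The same bound applies to the unnormalized density. Thus $\pi$ is proper and bounded, (M) holds, and $\tilde f\in L^p(\pi)$ for all finite $p$. Theorem 2(a) gives the CLT.

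### Bias

Every line parallel to an axis that meets $\Omega$ does so in $(0,\infty)$, so (2) becomes (3). If $\omega_j$ divides $\partial_jP$, the $j$th term vanishes because $\pi$ is bounded. On the open faces $\omega_2=0$ and $\omega_3=0$ one has $h_t\ge\omega_1>0$, so $\pi$ has strictly positive limits there. This proves Proposition 2. ∎

To see that some condition on the data is needed for the moments, take $T=1$, $h_0=1$ and $r_0=r_1=0$. Then $z_1^2\pi\ge c(\omega_1+\omega_3)^{-5/2}$ on $(0,1)^3$, and $z_1\notin L^2(\pi)$.

## Appendix C: Unbiasedness

**Lemma.** *Let $w\ge0$ and $q$ be $C^1$ functions on a half-line. If $w$, $wq'$ and $w'q$ are integrable, then $wq\to0$ at infinity.*

**Proof.** The derivative of $wq$ is integrable, so $wq$ has a finite limit $c$. Suppose $c\neq0$. Far enough out, $|wq|\ge|c|/2$, so $w>0$ and
$$|(\log w)'|=\frac{|w'q|}{|wq|}\le\frac2{|c|}\,|w'q|.$$
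The right side is integrable, so $\log w$ has a finite limit. Then $w$ has a positive limit, contradicting its integrability. ∎

**Proof of (2) and Theorem 1(a).** Fix $j$. By (M) and Fubini's theorem, the functions $\pi$, $\pi\,\partial_j^2P$ and $\partial_j\pi\,\partial_jP$ are integrable on the intersection of $\Omega$ with almost every line parallel to the $j$th axis. On each component interval $(a,b)$ of such an intersection,
$$\int_a^b\partial_ju_j\,dx_j=u_j(b-)-u_j(a+).$$
An infinite endpoint contributes zero, by the Lemma with $w=\pi$ and $q=\partial_jP$. Summing over the intervals, integrating over the lines and using (1) gives (2). A finite endpoint lies on $\partial\Omega$, so under (B) it contributes zero as well. ∎

**Proof of Theorem 1(b).** The derivatives of $P$ are bounded on $\Omega$, and $\mathbb E_\pi|z_j|=\frac12\int_\Omega|\partial_j\pi|<\infty$. So (M) holds and (a) applies. ∎

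**Proof of Theorem 1(c).** By (1) and the divergence theorem, the flux through $\partial B_r$ equals $-2\int_{B_r}\pi g$. This tends to $-2\,\mathbb E_\pi g$ by dominated convergence. ∎

## Appendix D: Central limit theorem

The following theorem of Billingsley [2] and Ibragimov [8] is used. *If $(D_n)$ is a stationary ergodic sequence of square-integrable martingale differences, then $N^{-1/2}\sum_{n=1}^ND_n\Rightarrow\mathcal N(0,\mathbb ED_1^2)$.*

**Proof of Theorem 2(a).** Put $\varphi=\tilde f-\mu_{\tilde f}$, and take all norms with respect to $\pi$. The measure $|K^n(x,\cdot)-\pi|$ has mass $d_n(x)$ and is at most $K^n(x,\cdot)+\pi$. Since $\mathbb E_\pi\varphi=0$, Hölder's inequality gives, for $\pi$-almost every $x$,
$$|K^n\varphi(x)|\le\big(K^n|\varphi|^p(x)+\|\varphi\|_p^p\big)^{1/p}\,d_n(x)^{1-1/p}.$$
Define $s\in(2,\infty]$ by $1/p+1/s=1/2$. By invariance of $\pi$ and Hölder's inequality again,
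$$\|K^n\varphi\|_2\le2^{1/p}\,\|\varphi\|_p\,\big\|d_n^{1-1/p}\big\|_s .$$
The last factor decays geometrically. For $p=2$ it is at most $(M\rho^n)^{1/2}$. For $p>2$ its $s$th power is at most $C\,\mathbb E_\pi d_n\le C'\rho^n$, because $d_n\le2$ and $s(1-1/p)\ge1$.

Hence $G=\sum_{n\ge0}K^n\varphi$ converges in $L^2(\pi)$. As $K$ is a contraction on that space, $G-KG=\varphi$.

Start the chain from $\pi$. It is then stationary, and it is mixing because $d_n\to0$. The variables $D_n=G(X_n)-KG(X_{n-1})$ are stationary ergodic square-integrable martingale differences, and
$$\sum_{n=1}^N\varphi(X_n)=\sum_{n=1}^ND_n+KG(X_0)-KG(X_N).$$
The last two terms are bounded in $L^2$, so the CLT holds with $\sigma^2=\mathbb ED_1^2$. Birkhoff's ergodic theorem gives the almost sure convergence.

For any other initial law $\nu$, the law of $(X_n)_{n\ge m}$ is within $\int d_m\,d\nu$ of the stationary law in total variation. The first $m$ summands affect neither limit as $N\to\infty$. Since $\int d_m\,d\nu\to0$ as $m\to\infty$, both conclusions carry over. ∎

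**Proof of Theorem 2(b).** Each $\partial_j^2P$ is constant, and each $z_j\partial_jP$ is a linear combination of the functions $x_i^kz_j$ in the hypothesis. So $\tilde f\in L^p(\pi)$ and (M) holds. Apply part (a) and Theorem 1. ∎

## References

1. Assaraf, R., Caffarel, M.: Zero-variance principle for Monte Carlo algorithms. Phys. Rev. Lett. **83**, 4682–4685 (1999)
2. Billingsley, P.: The Lindeberg–Lévy theorem for martingales. Proc. Amer. Math. Soc. **12**, 788–792 (1961)
3. Bogachev, V.I.: Differentiable Measures and the Malliavin Calculus. American Mathematical Society (2010)
4. Gaffney, M.P.: A special Stokes's theorem for complete Riemannian manifolds. Ann. of Math. **60**, 140–145 (1954)
5. Gordin, M.I., Lifšic, B.A.: The central limit theorem for stationary Markov processes. Soviet Math. Dokl. **19**, 392–394 (1978)
6. Hyvärinen, A.: Estimation of non-normalized statistical models by score matching. J. Mach. Learn. Res. **6**, 695–709 (2005)
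7. Ibragimov, I.A.: Some limit theorems for stationary processes. Theory Probab. Appl. **7**, 349–382 (1962)
8. Ibragimov, I.A.: A central limit theorem for a class of dependent random variables. Theory Probab. Appl. **8**, 83–89 (1963)
9. Jones, G.L.: On the Markov chain central limit theorem. Probab. Surv. **1**, 299–320 (2004)
10. Liu, Q.: Integration by parts on $\mathbb R^d$ and Stein's identity. Online note, University of Texas at Austin (2026)
11. Liu, Q., Mackey, L., Oates, C.J.: Probabilistic Inference and Learning with Stein's Method. arXiv:2603.07467 (2026)
12. The mathlib community: Integration by parts for line derivatives. Module `Mathlib.Analysis.Calculus.LineDeriv.IntegrationByParts`
13. Mira, A., Solgi, R., Imparato, D.: Zero variance Markov chain Monte Carlo for Bayesian estimators. Stat. Comput. **23**, 653–662 (2013). Numbering follows arXiv:1012.2983
14. Oates, C.J., Girolami, M., Chopin, N.: Control functionals for Monte Carlo integration. J. R. Stat. Soc. B **79**, 695–718 (2017)
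15. Oates, C.J., Papamarkou, T., Girolami, M.: The controlled thermodynamic integral for Bayesian model comparison. arXiv:1404.5053 (2014)
16. Paixão, R.S., Ehlers, R.S.: Zero variance and Hamiltonian Monte Carlo methods in GARCH models. arXiv:1710.07693 (2017)
17. Roberts, G.O., Rosenthal, J.S.: General state space Markov chains and MCMC algorithms. Probab. Surv. **1**, 20–71 (2004)
18. South, L.F., Karvonen, T., Nemeth, C., Girolami, M., Oates, C.J.: Semi-exact control functionals from Sard's method. arXiv:2002.00033 (2020)
19. Stein, C.: Estimation of the mean of a multivariate normal distribution. Ann. Statist. **9**, 1135–1151 (1981)
20. Tierney, L.: Markov chains for exploring posterior distributions. Ann. Statist. **22**, 1701–1762 (1994)
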